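# Sharp Thresholds for Policy Transfer from Uncertain Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of generative-model queries needed to find an $\epsilon$-optimal policy in a discounted MDP with $S$ states and $A$ actions, given $k$ known models of which one approximates the target. Let $H$ be the effective horizon and let $b$ be $H$ times the one-step model error. We show that, as a function of these quantities and up to logarithms, the minimax sample complexity at confidence $1-\delta$ is

$$H^3\log\frac1\delta\cdot\min\left\{\frac{k}{[\epsilon-4b]_+^2},\ \frac{S+k}{[\epsilon-2b]_+^2},\ \frac{SA}{\epsilon^2}\right\}.$$

First, we give an algorithm that attains the first term with no additional logarithm and improves the PAC bound of Tirinzoni, Poiani and Restelli (2020) on every instance. Then, we show that transfer remains possible with up to twice the model error their theorem allows. Finally, we prove matching lower bounds. These confirm, with the exact constant, the conjecture that their accuracy condition is tight. They also show that the condition cannot be attained by returning the policy of one of the given models.

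## 1 Introduction

An agent that has solved several tasks should need few samples to solve a related one. Ideally, the cost depends on the number of candidate tasks and not on the size of the environment (Brunskill & Li, 2013). In practice the candidates are estimated from data, so none of them equals the new task.

Tirinzoni et al. (2020) formalized this problem with a generative model. Their algorithm, PTUM, eliminates candidates by querying informative state-action pairs and returns the optimal policy of a survivor. Their main theorem bounds its sample complexity under an accuracy condition on the models, which they conjectured to be nearly tight. The bound can be infinite even when this condition holds, and the worst-case form they state scales with $H^4$.

This leaves two questions: (1) what is the optimal cost of transfer under the accuracy condition? (2) what can less accurate models still provide?

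In Section 3 we answer the first with an algorithm that stitches together the policies of all surviving models. It never uses more than $800kH^3\log(6/\delta)/(\epsilon-4b)^2$ queries. In Section 4 we answer the second. For $2b<\epsilon\le4b$ the cost is governed by $S+k$, and only for $\epsilon\le2b$ does it have to grow with $SA$. All proofs are in the appendices.

## 2 Preliminaries

All MDPs share $S$ states, $A$ actions and a discount factor $\gamma$, and have random rewards in $[0,1]$. We let $H=1/(1-\gamma)$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Policies are stationary and deterministic. A policy $\pi$ is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$ at every state. Norms are supremum norms, $[u]_+=\max\{u,0\}$, and $c,C$ denote positive universal constants. A positive number divided by zero, and a minimum over the empty set, equal $+\infty$.

**Transfer setting.** The target has unknown mean rewards $r$ and transitions $p$. A query at $x=(s,a)$ returns a fresh reward and next state $(R,S')$. The agent knows $k\ge2$ models indexed by $\theta\in\Theta$. Model $\theta$ has mean rewards $\tilde r_\theta$, transitions $\tilde p_\theta$, optimal value function $V_\theta$ and optimal policy $\pi_\theta$.

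A *statistic* $f$ is either $R$ or $V_\theta(S')$ for some $\theta$. We write $m(x,f)$ and $\sigma(x,f)$ for its mean and standard deviation at $x$ in the target, and $m_\theta(x,f)$ and $\sigma_\theta(x,f)$ for those in model $\theta$. We set $(B_f,\Delta_f)=(1,\Delta_r)$ for $f=R$, and $(B_f,\Delta_f)=(H,\Delta_p)$ otherwise.

**Assumption 1** (Model uncertainty). *The agent knows constants $\Delta_r,\Delta_p\le\Delta\le\sqrt H$ such that, for some unknown $\theta^*\in\Theta$ and all $x,f$,*

$$|m(x,f)-m_{\theta^*}(x,f)|\le\Delta_f,\qquad|\sigma(x,f)-\sigma_{\theta^*}(x,f)|\le\Delta.$$

The one-step error and its accumulation over the horizon are

$$\eta=\Delta_r+\gamma\Delta_p,\qquad b=H\eta.$$

An algorithm is $(\epsilon,\delta)$-PAC if it returns an $\epsilon$-optimal policy with probability at least $1-\delta$ whenever Assumption 1 holds. Its number of queries is $\tau$.

**The bound to be improved.** Theorem 1 of Tirinzoni et al. (2020) requires the accuracy condition

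$$\Delta<\frac{\epsilon(1-\gamma)}{4(1+\gamma)}.\tag{1}$$

Their hypotheses imply Assumption 1 and $\epsilon>4b$. For a large enough query budget $n$, the theorem states that, with probability $1-\delta$, PTUM returns an $\epsilon$-optimal policy and

$$\tau\le\frac{128\min\{SA,k\}\log(8SAn(k+1)/\delta)}{\max_x\min_{\theta\in\Theta_\epsilon}\mathcal I_x(\theta^*,\theta)}.\tag{2}$$

Here, with $g_0=[|m_{\theta^*}(x,f)-m_\theta(x,f)|-8\Delta]_+$,

$$\mathcal I_x(\theta^*,\theta)=\max_{f\in\{R,\,V_{\theta^*}(S')\}}\min\left\{\frac{g_0^2}{\sigma_{\theta^*}(x,f)^2},\frac{g_0}{B_f}\right\}.$$

The set $\Theta_\epsilon$ contains the models with $\|\tilde r_\theta-\tilde r_{\theta^*}\|>\kappa$ or $\gamma\|(\tilde p_\theta-\tilde p_{\theta^*})V_{\theta^*}\|>\kappa$, where $\kappa=\epsilon/(4H)-(1+\gamma)\Delta/2$.

## 3 Policy Stitching from Uncertain Models

In this section $\epsilon>4b$. Models whose predictions differ by at most twice the tolerance can be too expensive to tell apart, so we combine them. For nonempty $\Theta'\subseteq\Theta$, let

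$$W(s)=\max_{\theta\in\Theta'}V_\theta(s),\qquad\vartheta(s)\in\arg\max_{\theta\in\Theta'}V_\theta(s),\qquad\pi(s)=\pi_{\vartheta(s)}(s).\tag{3}$$

We call $\pi$ the *stitched policy* of $\Theta'$. It applies the rule of policy switching (Chang et al., 2004) and generalized policy improvement (Barreto et al., 2017) to the values that the models predict.

### 3.1 The PSUM Algorithm

Algorithm 1 presents Policy Stitching from Uncertain Models (PSUM). It has three components.

**Step 1. Choosing where to query.** As in PTUM, we query the location that best separates two active models. We use the following measure.

**Definition 1** (Information of a duel). *For an ordered pair $(\theta,\theta')$, a location $x$ and a statistic $f$, let*

$$g=\big[|m_{\theta'}(x,f)-m_\theta(x,f)|-2\Delta_f\big]_+,\qquad v=(\sigma_\theta(x,f)+\Delta)^2+4\Delta_f^2.$$

*Then $\mathcal J(\theta,\theta')$ is the maximum of $g^2/(8v+4B_fg)$, read as zero if $g=0$, over $x$, $f$ and both orders of the pair. If it is positive, we fix a maximizer and call it the duel of the pair.*

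**Step 2. Collecting evidence.** Given a sample at the location $x$ of a duel $(\theta,\theta',x,f)$, set

$$Y=\operatorname{sign}\big(m_{\theta'}(x,f)-m_\theta(x,f)\big)\big(f-m_\theta(x,f)\big)-\Delta_f,\qquad\lambda=\frac g{4v+2B_fg}.$$

The *factors* of the two models are

$$F_\theta=\frac{e^{-\lambda g/2}}{1-\lambda Y},\qquad F_{\theta'}=e^{\lambda g}(1-\lambda Y).$$

A large factor is evidence against its model. The factor of $\theta^*$ has mean at most one, while $F_\theta F_{\theta'}=e^{\mathcal J(\theta,\theta')}$ for every outcome. Each query therefore makes progress, even when both models are wrong.

**Step 3. Stopping.** We stop when no informative duel remains, or when one model's policy is certified for all active models. The certificate uses

$$d(\theta,\theta_0)=\|\tilde r_\theta-\tilde r_{\theta_0}+\gamma(\tilde p_\theta-\tilde p_{\theta_0})V_{\theta_0}\|.$$

> **Algorithm 1: PSUM**
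>
> Set $\xi=\epsilon-4b$, $\iota=\xi^2/(800H^3)$ and $\bar\Theta=\Theta$. Set all scores $K_\theta$ and $K_{\theta,\theta'}$ to $1$. Repeat:
>
> 1. If $\mathcal J\le\iota$ for all pairs in $\bar\Theta$, return the stitched policy of $\bar\Theta$ (any policy if $\bar\Theta=\emptyset$).
> 2. If some $\theta_0\in\bar\Theta$ has $d(\theta,\theta_0)\le\epsilon/(2H)-\eta$ for all $\theta\in\bar\Theta$, return $\pi_{\theta_0}$.
> 3. Select the pair in $\bar\Theta$ with the largest $\mathcal J$, breaking ties in a fixed order. Query the location $x$ of its duel.
> 4. For each member $\theta$ of the selected pair, multiply $K_\theta$ by its factor.
> 5. For every pair $\{\theta,\theta'\}\subseteq\bar\Theta$ whose duel is located at $x$, multiply $K_{\theta,\theta'}$ and $K_{\theta',\theta}$ by that duel's factors $F_\theta$ and $F_{\theta'}$, respectively.
> 6. Remove from $\bar\Theta$ every $\theta$ with $K_\theta\ge2/\delta$ or $\max_{\theta'}K_{\theta,\theta'}\ge2k/\delta$.

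### 3.2 Sample Complexity Analysis

Let $\mathcal J_{(1)}\le\dots\le\mathcal J_{(k-1)}$ be the sorted values $\mathcal J(\theta^*,\theta)$ for $\theta\ne\theta^*$. Define

$$\Theta^\sharp=\Big\{\theta:d(\theta,\theta^*)>\frac\epsilon{2H}-\eta\Big\},\qquad\iota^*=\max\Big\{\iota,\min_{\theta\in\Theta^\sharp}\mathcal J(\theta^*,\theta)\Big\}.$$

**Theorem 1.** *Let Assumption 1 hold and $\epsilon>4b$. On every run of Algorithm 1,*

$$\tau\le\frac{800\,kH^3\log(6/\delta)}{(\epsilon-4b)^2}.\tag{4}$$

*With probability at least $1-\delta$, the returned policy is $\epsilon$-optimal and*

$$\tau\le\min\left\{\frac{k\log(6/\delta)}{\iota^*},\ \sum_{j=1}^{\min\{SA,\,k-1\}}\left\lceil\frac{2\log(2k/\delta)}{\max\{\mathcal J_{(j)},\iota^*\}}\right\rceil\right\}.\tag{5}$$

The next result compares this directly with (2).

**Corollary 1.** *If (1) holds, then (5) implies*

$$\tau\le\frac{45\min\{SA,k\}\log(2k/\delta)}{\min_{\theta\in\Theta_\epsilon}\max_x\mathcal I_x(\theta^*,\theta)},$$

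*which never exceeds the right-hand side of (2).*

### 3.3 Discussion

Bound (5) charges each model according to its own information, and neither $S$, $A$ nor a budget appears in its logarithms. Bound (4) has horizon dependence $H^3$ and no $\log k$ factor.

The denominator of (2) can vanish for two reasons. First, there may be no single location that separates $\theta^*$ from all of $\Theta_\epsilon$. This is minor, since the original argument also supports the min–max order. Second, a model in $\Theta_\epsilon$ may have zero information at every location. This problem has no remedy within PTUM's transfer mode: by Proposition 1 below, selecting a model's policy has a cost linear in $S$ when $\epsilon<6b$.

## 4 Transfer Beyond the Accuracy Condition

### 4.1 Covering the State Space

When $2b<\epsilon\le4b$, the stitched policy may be poor at some states, and we check it by rollouts. A failed check lets us eliminate a model. A policy that passes at half of the remaining states is kept. After at most $1+\log_2S$ policies have been kept, every state is covered, and only their actions need to be learned.

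Let $\xi=\epsilon-2b$, $\delta'=\delta/12$, and

$$\lambda_0=\frac\xi{208H^2},\qquad n_0=\lceil\log_2(8(S+k))\rceil,\qquad T_0=\left\lceil\frac{13312\,kH^3(\log(1/\delta')+2)}{\xi^2}\right\rceil.$$

For the current $(W,\vartheta,\pi)$ from (3), we use two routines.

**Checking $s$.** Estimate $V^\pi(s)$ by rollouts, to accuracy $\xi/4$ with failure probability $\delta'/(S(S+k))$. The state *passes* if the estimate is at least $W(s)-b-\xi/2$. Within a round, a state's estimate is reused.

**Refuting from $s_0$.** Start at $s=s_0$. Query $(s,\pi(s))$, let

$$Z=W(s)-R-\gamma V_{\vartheta(s)}(S'),\tag{6}$$

and multiply the score $G_{\vartheta(s)}$ by $1+\lambda_0(Z-\eta)$. Move to $S'$ with probability $\gamma$, and to $s_0$ otherwise. Continue until some active model has $G_\theta\ge1/\delta'$, and remove that model.

> **Algorithm 2: Stitch and Cover**
>
> Make independent attempts until one does not abort. An attempt consists of:
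>
> 1. Run Algorithm 1 without line 2, with the present $\xi$ and confidence $\delta'$, and keep its final set $\bar\Theta$. Let $\mathcal U$ contain all states, let $\Pi=\emptyset$, and set all $G_\theta=1$.
> 2. While $\mathcal U\neq\emptyset$, play a round. Abort if $\bar\Theta=\emptyset$. Otherwise let $\pi$ be the stitched policy of $\bar\Theta$, and check $n_0$ independent uniform states of $\mathcal U$.
>    - If one fails, refute from it. Abort as soon as the attempt has made $T_0$ refutation queries.
>    - If all pass, check all of $\mathcal U$. Abort if fewer than half pass. Otherwise add $\pi$ to $\Pi$ and delete the passing states from $\mathcal U$.
>
> Restrict each state $s$ to the actions $\{\pi(s):\pi\in\Pi\}$. Learn this MDP from scratch with accuracy $\xi/4$ and failure probability $\delta/2$.

**Theorem 2.** *Let $\epsilon>2b$ and $\ell=\log(8SkH/(\epsilon-2b))$. Algorithm 2 is $(\epsilon,\delta)$-PAC and, under Assumption 1,*

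$$\mathbb E[\tau]\le\frac{C(S+k)H^3}{(\epsilon-2b)^2}\,\ell^2\Big(\ell+\log\frac1\delta\Big).$$

This bound does not depend on $A$, and it is additive in $S$ and $k$.

### 4.2 Lower Bounds

Define

$$\mathcal C(S)=\min\left\{\frac{k}{[\epsilon-4b]_+^2},\ \frac{S+k}{[\epsilon-2b]_+^2},\ \frac{SA}{\epsilon^2}\right\}.$$

Let $\rho=\Delta_r/\eta$ be the share of the error due to rewards, with $\rho=0$ if $\eta=0$. Let $\chi=1+H\rho^2$.

**Theorem 3.** *Let $S\ge6$, $A\ge4$, $k\ge5$, $\gamma\ge1/2$, $\epsilon\le H/150$ and $\delta\le1/32$. For any $\Delta_r,\Delta_p,\Delta$ allowed by Assumption 1, there are $k$ models and an admissible target on which every $(\epsilon,\delta)$-PAC algorithm has*

$$\mathbb E[\tau]\ge c\,H^3\,\mathcal C(S/\chi)\log(1/\delta).$$

**Corollary 2.** *In the range of Theorem 3, the minimax expected sample complexity $N^*$ satisfies*

$$c\,H^3\,\mathcal C(S/\chi)\log(1/\delta)\le N^*\le\tilde{\mathcal O}\big(H^3\,\mathcal C(S)\log(1/\delta)\big),$$

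*where $\tilde{\mathcal O}$ hides logarithms of $S,A,k,H$ and $1/\epsilon$.*

The two sides match up to logarithms when $\rho\le H^{-1/2}$. They therefore give the worst-case rate for each value of $b$. For a fixed larger $\rho$, a gap of at most $1+H$ remains.

The thresholds are exact for every $\rho$. A cost independent of $S$ is possible if and only if $\epsilon>4b$, and a cost independent of $A$ if and only if $\epsilon>2b$. For $\Delta_r=\Delta_p=\Delta$, the first condition is exactly (1), which settles the conjecture. Moreover, (4) is optimal up to a universal constant once $S\ge\chi k\epsilon^2/(\epsilon-4b)^2$.

Finally, call an algorithm *proper* if it always returns an optimal policy of one of the models.

**Proposition 1.** *In the range of Theorem 3, if $\epsilon<6b$, every proper $(\epsilon,\delta)$-PAC algorithm has $\mathbb E[\tau]\ge cSH^3\log(1/\delta)/(\chi\epsilon^2)$ on some instance. If $\epsilon>6b$, a proper $(\epsilon,\delta)$-PAC algorithm achieves $\tau\le CkH^3\log(6/\delta)/(\epsilon-6b)^2$.*

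## 5 Related Works

The closest work is that of Tirinzoni et al. (2020), from which we take the setting and the greedy, variance-aware choice of queries. Brunskill & Li (2013) and Mutti & Tamar (2024) identify tasks online under separation assumptions. For finite classes that contain the true environment, Lattimore et al. (2013) already obtain the order $kH^3/\epsilon^2$, up to logarithms, for the sample complexity of exploration. They also accumulate evidence per model across comparisons. Feng et al. (2019) and Lyu et al. (2025) study a single approximate model, with known and unknown error respectively. These works do not determine the thresholds or the intermediate regime. The third term of $\mathcal C$ is the cost of learning from scratch (Azar et al., 2013; Li et al., 2024; Zurek & Chen, 2026).

For exact models, active testing gives instance-optimal rates as $\delta\to0$ (Chernoff, 1959; Degenne & Koolen, 2019). We do not claim that (5) is instance-optimal.

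Several of our tools adapt known ideas. The paired factors combine the detectors of Goldenshluger et al. (2015) with testing by betting (Ramdas & Wang, 2024). Lemma 4 extends the total-variance argument of Azar et al. (2013) to a value function that changes with the state. Refuting optimistic hypotheses through Bellman errors follows Jiang et al. (2017). The gap between the factors 4 and 6 parallels the gap between improper and proper density estimation (Bousquet et al., 2019).

## 6 Conclusion

We determined how model accuracy governs the cost of policy transfer. As the error grows, the cost scales with $k$, then $S+k$, then $SA$, with transitions at $\epsilon=4b$ and $\epsilon=2b$. It remains open to remove the logarithms in Theorem 2 and the factor $\chi$ for reward-dominated errors. Randomized output policies are not covered by our lower bounds and may have different thresholds.

## A Analysis of the PSUM Algorithm

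### A.1 Definitions

Fix $(W,\vartheta,\pi)$ as in (3), and let $P$ be the transition matrix of $\pi$ in the target. For a function $u$ on states, write $\langle u\rangle=\sum_{t\ge0}\gamma^tP^tu$. For a target sample at $(s,\pi(s))$ and $Z$ as in (6), define

$$\zeta(s)=\mathbb E[Z],\qquad q(s)=\mathbb E[(Z-\eta)^2],\qquad\nu(s)=\gamma\sqrt{\operatorname{Var}[V_{\vartheta(s)}(S')]}.$$

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

### A.2 Lemmas

We begin with the properties of the factors.

**Lemma 1** (Duels). *In every duel, both factors lie in $(0,e]$ and their product is $e^{\mathcal J(\theta,\theta')}$. If $\theta^*$ takes part, its factor has mean at most one in the target.*

*Proof.* Since $g>0$, the variable $Y$ is, up to sign, the difference between $f$ and a point between the two model means. Hence $|Y|\le B_f$ and $|\lambda Y|\le1/2$. Also $\lambda g\le1/2$. So the factors are positive and at most $\max\{2,\frac32\sqrt e\}<e$. Their product is $e^{\lambda g/2}$, and $\lambda g/2=\mathcal J(\theta,\theta')$.

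If $\theta=\theta^*$, Assumption 1 gives $-2\Delta_f\le\mathbb EY\le0$ and $\mathbb EY^2\le v$. Using $1/(1-y)\le1+y+2y^2$ for $|y|\le1/2$, and $\lambda v\le g/4$,

$$\mathbb E\frac1{1-\lambda Y}\le1+2\lambda^2v\le e^{\lambda g/2}.$$

If $\theta'=\theta^*$, then $\mathbb EY\ge g$, so $\mathbb E[1-\lambda Y]\le e^{-\lambda g}$. ∎

**Lemma 2** (Validity and progress). *For any $\iota>0$, with or without line 2, the event $E$ that $\theta^*$ is never removed has probability at least $1-\delta$. On every run, the informations $\mathcal J_t$ of the selected duels satisfy $\sum_t\mathcal J_t\le k\log(6/\delta)$.*

*Proof.* By Lemma 1, $K_{\theta^*}$ and the $k-1$ scores $K_{\theta^*,\theta}$ are nonnegative supermartingales. Ville's inequality bounds the probability of removal by $\delta/2+(k-1)\delta/(2k)$.

At all times $\sum_t\mathcal J_t=\sum_\theta\log K_\theta$. A score $K_\theta$ is updated only while below $2/\delta$, so it never exceeds $2e/\delta<6/\delta$. ∎

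Next we turn Bellman residuals into value bounds.

**Lemma 3** (Residuals). *The following hold.*

- *(a) $V^*\le V_{\theta^*}+b$.*
- *(b) If $d(\theta^*,\theta_0)\le\epsilon/(2H)-\eta$, then $\pi_{\theta_0}$ is $\epsilon$-optimal.*
- *(c) Every stitched policy satisfies $W-V^\pi\le\langle\zeta\rangle$.*

*Proof.* Let $u=\eta+d(\theta^*,\theta_0)$. Assumption 1 gives

$$\|(r+\gamma pV_{\theta_0})-(\tilde r_{\theta_0}+\gamma\tilde p_{\theta_0}V_{\theta_0})\|\le u.$$

So the target's optimality operator maps $V_{\theta_0}$ to at most $V_{\theta_0}+u$, and its evaluation operator for $\pi_{\theta_0}$ maps $V_{\theta_0}$ to at least $V_{\theta_0}-u$. Iterating gives $V^*\le V_{\theta_0}+Hu$ and $V^{\pi_{\theta_0}}\ge V_{\theta_0}-Hu$. This proves (b), and taking $\theta_0=\theta^*$ proves (a).

Since $V_{\vartheta(s)}\le W$, we have $W(s)\le\zeta(s)+r(s,\pi(s))+\gamma(PW)(s)$. Iterating gives (c). ∎

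The following lemma is the key step. It yields both the constant 4 and the exponent of $H$.

**Lemma 4** (Stitching). *Let $b\le H/2$, $0<\xi\le H$ and $\iota=\xi^2/(800H^3)$. Suppose $\mathcal J(\theta^*,\theta)\le\iota$ for all $\theta$ in a nonempty set $\Theta'$, which need not contain $\theta^*$. Then the stitched policy of $\Theta'$ satisfies, at every state,*

$$\langle|\zeta|\rangle\le3b+\xi,\qquad\langle q\rangle\le26H^2.$$

*Proof.* Let $\alpha=\sqrt{8\iota}=\xi/(10H^{3/2})\le1/(10\sqrt H)$.

**One-step error.** Fix $s$, and let $\theta=\vartheta(s)$ and $x=(s,\pi(s))$. For the ordered pair $(\theta^*,\theta)$ and any $f$, Definition 1 gives $g^2\le8v\iota+4B_fg\iota$. Hence $g\le\alpha\sqrt v+4B_f\iota$. By Assumption 1, $\sqrt v\le\sigma(x,f)+2\Delta+2\Delta_f$, and

$$|m_\theta(x,f)-m(x,f)|\le3\Delta_f+\alpha\big(\sigma(x,f)+2\Delta+2\Delta_f\big)+4B_f\iota.$$

Add this inequality for $f=R$ to $\gamma$ times the one for $f=V_\theta(S')$. We have $W(s)=\tilde r_\theta(x)+\gamma\tilde p_\theta(x)V_\theta$, $\sigma(x,R)\le1/2$ and $1+\gamma H=H$. Therefore

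$$|\zeta(s)|\le3\eta+\alpha\big(\nu(s)+\tfrac12+4\Delta+2\eta\big)+\tfrac12\alpha^2H\le3\eta+\alpha\big(\nu(s)+6\sqrt H\big),\tag{7}$$

where the last step uses $\Delta\le\sqrt H$ and $\eta\le1/2$.

**Total variance.** We have $0\le V_\theta\le W\le H$ and $\gamma p(x)V_\theta=W(s)-r(x)-\zeta(s)$. Thus

$$\nu(s)^2\le\gamma^2(PW^2)(s)-\big(W(s)-r(x)-\zeta(s)\big)^2\le\gamma(PW^2)(s)-W(s)^2+2H(1+|\zeta(s)|).$$

Since $\langle\gamma PW^2-W^2\rangle=-W^2\le0$, it follows that $\langle\nu^2\rangle\le2H^2+2H\langle|\zeta|\rangle$.

**Combining the bounds.** Fix a starting state and let $y=\sqrt{\langle\nu^2\rangle}/H$ there. By Cauchy–Schwarz, $\langle\nu\rangle\le H^{3/2}y$. So (7) gives

$$\langle|\zeta|\rangle\le3b+\xi(y+6)/10.$$

Substituting into the variance bound gives $y^2\le5+(y+6)/5$, so $y\le3$. This proves the first claim.

By (7), $|\zeta|+\eta\le2.6+\nu/10$. The standard deviation of $Z$ is at most $1/2+\nu$. Hence

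$$q\le(2.6+\nu/10)^2+(1/2+\nu)^2\le8+2\nu^2,$$

and $\langle q\rangle\le8H+18H^2\le26H^2$. ∎

### A.3 Sample Complexity Bounds

*Proof of Theorem 1.* Every selected duel has $\mathcal J_t>\iota$, so Lemma 2 gives (4). From now on, assume $E$.

**Correctness.** If line 2 returns, Lemma 3(b) applies. If line 1 returns, Lemmas 3 and 4 give

$$V^\pi\ge W-3b-\xi\ge V_{\theta^*}-3b-\xi\ge V^*-4b-\xi=V^*-\epsilon.$$

**Bound over models.** Whenever a query is made, some model in $\Theta^\sharp$ is active. Otherwise line 2 would apply with $\theta_0=\theta^*$. The greedy choice therefore gives $\mathcal J_t\ge\iota^*$, and Lemma 2 yields the first term of (5).

**Bound over locations.** Suppose $x$ is queried $N\ge1$ times, the last time for a pair $\{\theta,\theta'\}$ with information $\mathcal J$. Both models were active during all earlier queries at $x$. So, just before the last one,

$$e^{(N-1)\mathcal J}=K_{\theta,\theta'}K_{\theta',\theta}<(2k/\delta)^2.$$

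Thus $N\le\lceil2\log(2k/\delta)/\mathcal J\rceil$.

List the queried locations as $x_1,x_2,\dots$ in decreasing order of their last query time. The selected pair changes only when a model is removed. Hence at least $j+1$ models are active at the last query of $x_j$. This forces $j\le k-1$. One of these models is $\theta^*$, so the selected duel has $\mathcal J\ge\max\{\mathcal J_{(j)},\iota^*\}$. Summing over $j$ gives the second term of (5). ∎

*Proof of Corollary 1.* If $\theta\notin\Theta_\epsilon$, then $d(\theta,\theta^*)\le2\kappa\le\epsilon/(2H)-\eta$. So $\Theta^\sharp\subseteq\Theta_\epsilon$. If $\Theta^\sharp$ is empty, then $\tau=0$.

Otherwise, consider an ordered pair $(\theta^*,\theta)$ and any $x,f$ with $g_0>0$, and write $\tilde\sigma=\sigma_{\theta^*}(x,f)$. Then $\max\{g_0,6\Delta\}\le g\le B_f$, so

$$v\le2\tilde\sigma^2+6\Delta^2\le2\tilde\sigma^2+B_fg/6.$$

It follows that $8v+4B_fg\le22\max\{\tilde\sigma^2,B_fg\}$, and hence $\mathcal J(\theta^*,\theta)\ge\max_x\mathcal I_x(\theta^*,\theta)/22$.

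Let $I\le1$ be the denominator in the corollary. Then $\iota^*\ge I/22$, and each summand in (5) is at most $44\log(2k/\delta)/I+1\le45\log(2k/\delta)/I$. The comparison with (2) follows because a min–max is at least the corresponding max–min. ∎

## B Analysis of the Covering Algorithm

### B.1 Supporting Lemmas

**Lemma 5** (Learning from scratch; Li et al., 2024, Theorem 1). *For any MDP and $0<\epsilon\le H$, a total of $CSAH^3\epsilon^{-2}\log(2SAH/(\epsilon\delta))$ queries suffices to find a deterministic $\epsilon$-optimal policy with probability $1-\delta$.*

The cited theorem assumes known rewards. By Hoeffding's inequality, they can first be estimated to accuracy $\epsilon/(4H)$ within the same budget. This changes each policy's value by at most $\epsilon/4$, so it suffices to apply the theorem with accuracy $\epsilon/2$.

Call a refutation from $s_0$ *justified* if $W(s_0)-V^\pi(s_0)>b+\xi/4$. The next lemma bounds the cost of all such refutations together.

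**Lemma 6** (Refutations). *In one attempt, $\theta^*$ is removed by a refutation with probability at most $\delta'$. Let $T$ count the refutation queries made before the first unjustified refutation. Conditionally on $\theta^*$ surviving line 1 of Algorithm 2, $\mathbb E[T]\le T_0/8$.*

*Proof.* We have $|Z-\eta|\le3H/2$, so $|\lambda_0(Z-\eta)|\le1/2$. If $\vartheta(s)=\theta^*$, then $\zeta(s)\le\eta$ by Assumption 1. Thus $G_{\theta^*}$ is a nonnegative supermartingale, and Ville's inequality gives the first claim.

If $\theta^*$ survives line 1, Lemma 4 applies to every later nonempty active set. Within a refutation, put

$$\mu=\lambda_0(\zeta-\eta)-\lambda_0^2q,\qquad h=\langle\mu\rangle.$$

Lemma 4 gives $\|h\|\le\lambda_0(4b+\xi)+26\lambda_0^2H^2\le1/2$. If the refutation is justified, Lemma 3(c) also gives

$$h(s_0)\ge\frac{\lambda_0\xi}4-26\lambda_0^2H^2=\frac{\xi^2}{1664H^2}.$$

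For a step from $s$ to $s^+$, let $X=\log(1+\lambda_0(Z-\eta))+h(s^+)-h(s)$. We use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $h=\mu+\gamma Ph$. They give

$$\mathbb E[X\mid\text{past}]\ge\mu(s)+\gamma(Ph)(s)+(1-\gamma)h(s_0)-h(s)=\frac{h(s_0)}H\ge\frac{\xi^2}{1664H^3}.$$

Now sum $X$ over the $T$ counted steps. The logarithms add up to $\sum_\theta\log G_\theta\le k(\log(1/\delta')+1)$. The $h$ terms telescope to at most $1$ per refutation, and there are at most $k$ refutations. Whether a step is counted is determined before it is taken, and $T\le T_0$. Taking expectations,

$$\frac{\xi^2}{1664H^3}\,\mathbb E[T]\le k\big(\log(1/\delta')+2\big).$$

This is the second claim. ∎

### B.2 Main Results

*Proof of Theorem 2.* Each completed round removes a model or at least halves $\mathcal U$. So an attempt has at most $S+k$ rounds, and $|\Pi|\le1+\log_2S$.

For the analysis, suppose that estimates for all states in $\mathcal U$ are drawn at the start of each round and revealed when requested. Call an attempt *good* if $\theta^*$ is never removed and all estimates are accurate. By Lemmas 2 and 6 and a union bound, an attempt is good with probability at least $1-3\delta'$.

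**Aborts.** In a good attempt, $\bar\Theta$ is never empty and every refutation is justified. By Lemma 6 and Markov's inequality, the probability that an attempt is good and reaches $T_0$ refutation queries is at most $1/8$.

In any round, if fewer than half of the states in $\mathcal U$ would pass, then all $n_0$ sampled states pass with probability at most $2^{-n_0}$. Over all rounds this contributes at most $1/8$. So an attempt aborts with probability at most $3\delta'+1/4\le1/2$, and the expected number of attempts is at most two.

**Correctness.** The probability that some attempt is not good is at most $2\cdot3\delta'=\delta/2$. In a good completed attempt, each state $s$ passed for some $\pi\in\Pi$. With the $W$ of that round, Lemma 3(a) gives

$$V^\pi(s)\ge W(s)-b-\tfrac34\xi\ge V^*(s)-2b-\tfrac34\xi.$$

Every policy in $\Pi$ is available in the restricted MDP, so its optimal value satisfies this bound at all states. With probability $1-\delta/2$, the last step loses at most $\xi/4$ more.

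**Cost.** Rollouts of length $\lceil H\log(8H/\xi)\rceil$ have bias at most $\xi/8$. By Hoeffding's inequality, a check needs $\lceil32H^2\xi^{-2}\log(2S(S+k)/\delta')\rceil$ of them. An attempt makes at most $n_0(S+k)+2S$ checks. Line 1 and the refutations together cost at most $CkH^3\xi^{-2}\log(1/\delta')$ per attempt. The last step is bounded by Lemma 5 with $|\Pi|$ actions. Adding these costs proves the theorem. ∎

*Proof of Corollary 2.* The lower bound is Theorem 3. For the upper bound, use Theorem 1, Theorem 2 or Lemma 5, according to which term of $\mathcal C(S)$ is smallest. When it is the second, $\epsilon-2b\ge\epsilon/\sqrt A$, so $\ell$ is logarithmic in the stated quantities. ∎

## C Proofs of the Lower Bounds

### C.1 Definitions

To obtain exact thresholds, the full model error must act at every step without violating the variance constraints. We achieve this with $n=\lfloor S/3\rfloor$ closed components, each with three states $z\in\{-1,0,1\}$. Leftover states are absorbing with zero reward.

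Each pair $(i,a)$ of a component and an action has parameters $(\phi,\psi)$ with $|\phi|+|\psi|\le H/144$. Let

$$\beta=\frac1{6\gamma H}\le\frac16,\qquad\omega=\frac{36((1-\rho)\phi+\psi)}H\in\Big[-\frac14,\frac14\Big].$$

The reward is Bernoulli with mean $1/2+z/4+\rho\phi/H$, independently of the next state. The transitions are:

- from $0$ to $\pm1$ with probability $\beta(1\pm\omega/2)$;
- from $z=\pm1$ to $0$ with probability $\beta(1-2z\omega)$, and to $-z$ with probability $\beta(1+z\omega/2)$;
- to the same state with the remaining probability, which exceeds $1/2$.

A direct calculation shows that $\mathbb E[z'-z]=\beta(\omega-3z)$ and that $\mathbb E[(z'-z)^2]$ does not depend on $\omega$.

### C.2 Supporting Lemmas

**Lemma 7** (Components). *The following hold in this family.*

- *(a) In component $i$, the optimal value is $Hz/6+H/2+\max_a(\phi+\psi)(i,a)$. If every action a policy uses there has $\phi+\psi$ at least $u$ below the maximum, the policy loses at least $u$.*
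- *(b) If all models belong to the family, and the target has the same $\psi$ as some model and a $\phi$ within $b$ of that model's everywhere, then Assumption 1 holds.*
- *(c) The Kullback–Leibler divergence between single queries under $(\phi,\psi)$ and $(\phi',\psi')$ is at most $C(\chi(\phi-\phi')^2+(\psi-\psi')^2)/H^3$.*

*Proof.* (a) For $V(z)=Hz/6+K$, substitution gives

$$r+\gamma pV=\frac{Hz}6+\frac12+\frac{\phi+\psi}H+\gamma K.$$

So the stated function solves the optimality equation. An action whose $\phi+\psi$ is $u$ below the maximum loses $u/H$ at every step.

(b) Changing $\phi$ by at most $b$ changes the mean reward by at most $\rho\eta=\Delta_r$. By (a), every $V_\theta$ equals $Hz/6$ plus a constant on each component. So the mean of $V_\theta(S')$ changes by at most $(1-\rho)\eta/\gamma=\Delta_p$.

It remains to show that each standard deviation changes by no more than the corresponding mean. For rewards, the means lie in $[0.24,0.76]$, where $\sqrt{r(1-r)}$ is 1-Lipschitz. For transitions, let $\mu=\mathbb E[z'-z]$ and $M=\mathbb E[(z'-z)^2]$. By Cauchy–Schwarz, $\mu^2\le\mathbb P(z'\ne z)M\le M/2$. Since $M$ is fixed, $\sqrt{M-\mu^2}$ is 1-Lipschitz in $\mu$ on this range.

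(c) Use $\mathrm{KL}(P\|P')\le\sum(P-P')^2/P'$. Rewards contribute at most $6\rho^2(\phi-\phi')^2/H^2$. All three transition probabilities are at least $\beta/2$, so transitions contribute at most $13\beta(\omega-\omega')^2$. Finally, $\beta\le1/(3H)$. ∎

**Lemma 8** (Change of measure). *Let $N_x$ count the queries at $x$, and let $\delta\le1/32$. Suppose $\mathbb E_0[\tau]<\infty$ in a target $\mathcal M_0$, and the returned policy lies in a given set with probability at least $1/4$ in $\mathcal M_0$ and at most $\delta$ in $\mathcal M_1$. Then*

$$\sum_x\mathbb E_0[N_x]\,\mathrm{KL}\big(\mathcal M_0(x)\,\|\,\mathcal M_1(x)\big)\ge\tfrac1{20}\log(1/\delta).$$

*Proof.* By Lemma 1 of Kaufmann et al. (2016), the sum is at least the binary relative entropy between the two probabilities. This is at least $\frac14\log(1/\delta)-\log2\ge\frac1{20}\log(1/\delta)$. ∎

Below we may assume $\mathbb E_0[\tau]<\infty$, since the claims are otherwise trivial.

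### C.3 Main Results

*Proof of Theorem 3.* Fix $u,v\in[0,2b]$ and $w\ge0$ with $\epsilon<u+v+w\le H/144$. Take four disjoint action sets $\mathcal A_1,\dots,\mathcal A_4$ of size $m=\lfloor A/4\rfloor$, and let $J=\lfloor(k-1)/4\rfloor$. Partition each $[n]\times\mathcal A_j$ into at most $J$ blocks of size at most $\lceil nm/J\rceil$.

**Models.** The model $\mathcal M_0$ has $\phi=\psi=0$. For each block $B\subseteq[n]\times\mathcal A_j$, add a model with:

- $\psi=w$ on $B$, and $\psi=0$ elsewhere;
- $\phi=u/2$ on $[n]\times\mathcal A_j$, and $\phi=-v/2$ elsewhere.

Pad with copies of $\mathcal M_0$ to obtain $k$ models. The hard target is $\mathcal M_0$ itself.

**Alternatives.** A policy uses at most three actions in component $i$. So there is an index $j(i)$ such that, in $\mathcal M_0$, the returned policy avoids $\mathcal A_{j(i)}$ in that component with probability at least $1/4$.

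For $a\in\mathcal A_{j(i)}$, let $B(i,a)$ be the block containing $(i,a)$. Define a target $\mathcal M_{i,a}$ by:

- $\psi=w$ on $B(i,a)$;
- $\phi(i,a)=u$, and $\phi(i,a')=-v$ for $a'\notin\mathcal A_{j(i)}$;
- all other parameters zero.

This target has the same $\psi$ as the model of $B(i,a)$, and its $\phi$ is within $\max\{u,v\}/2\le b$ of that model's. It is therefore admissible by Lemma 7(b). By Lemma 7(a), a policy that avoids $\mathcal A_{j(i)}$ in component $i$ loses at least $u+v+w>\epsilon$ in it.

**Averaging.** Let $N_{i,a}$, $N_i$ and $N_B$ count the queries to a pair $(i,a)$, a component and a block. Lemmas 7(c) and 8 give

$$\mathbb E_0\big[\chi u^2N_{i,a}+\chi v^2N_i+w^2N_{B(i,a)}\big]\ge cH^3\log(1/\delta).$$

Summed over the $nm$ alternatives, the three counts total at most $\tau$, $m\tau$ and $\lceil nm/J\rceil\tau$, respectively. We have $n\ge S/5$, $m\ge A/7$ and $J\ge k/8$. With $\bar S=S/\chi$, it follows that

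$$\mathbb E_0[\tau]\ge\frac{cH^3\log(1/\delta)}D,\qquad D=\frac{u^2+w^2}{\bar SA}+\frac{v^2}{\bar S}+\frac{w^2}k.$$

**Choice of parameters.** Let $u=\min\{\epsilon,2b\}$.

- If $k\le\bar S$, take $v=\min\{[\epsilon-2b]_+,2b\}$ and $w=[\epsilon-4b]_+$.
- If $k>\bar S$, take $v=0$ and $w=[\epsilon-2b]_+$.

In both cases $u+v+w=\epsilon$, and

$$0<D\le\frac{\epsilon^2}{\bar SA}+\frac{2[\epsilon-2b]_+^2}{\bar S+k}+\frac{[\epsilon-4b]_+^2}k\le\frac4{\mathcal C(\bar S)}.$$

Finally, increase $w$ slightly, so that $\epsilon<u+v+w\le H/144$ and $D$ at most doubles. ∎

*Proof of Proposition 1.*

**The case $\epsilon<6b$.** Let $t=\min\{b,\epsilon/4\}$, so that $4t\le\epsilon<6t$. Choose $y\in(\epsilon-4t,2t)$. Split the components into groups $\mathcal G_{+1}$ and $\mathcal G_{-1}$, each of size at least $\lfloor n/2\rfloor$. In every MDP below, $\psi=jy$ for action 1 in the components of $\mathcal G_j$, and $\psi=0$ for the other actions.

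For $j=\pm1$, model $j$ has $\phi=jt$ on action 1 and $\phi=-jt$ on the other actions. The remaining models are copies of these two. The target $\mathcal M_0$ has $\phi=0$. For $i\in\mathcal G_j$, the target $\mathcal M_i$ has twice the $\phi$ of model $j$ in component $i$, and $\phi=0$ elsewhere. All these targets are admissible by Lemma 7(b).

In $\mathcal M_0$, for some $j$, a proper algorithm returns an optimal policy of model $-j$ with probability at least $1/2$. Consider a component $i\in\mathcal G_j$. The value of $\phi+\psi$ for action 1, minus that for any other action, is $-j(2t-y)$ in model $-j$ and $j(4t+y)$ in $\mathcal M_i$. These have opposite signs, so the returned policy loses $4t+y>\epsilon$ in $\mathcal M_i$.

Lemmas 7(c) and 8 give $\mathbb E_0[N_i]\ge cH^3\log(1/\delta)/(\chi\epsilon^2)$. Summing over $i\in\mathcal G_j$ proves the claim.

**The case $\epsilon>6b$.** Run Algorithm 1 without line 2, with $\xi=(\epsilon-6b)/2$, and return $\pi_\theta$ for any survivor $\theta$ (any model if none survives). Lemma 2 bounds the cost.

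On $E$, Lemmas 3(c) and 4 with $\Theta'=\{\theta\}$ give $V^{\pi_\theta}\ge V_\theta-3b-\xi$. Now apply the same lemmas with model $\theta$ itself as the target, $\theta$ in the role of $\theta^*$, and $\Theta'=\{\theta^*\}$. This target equals its reference model, so $3\Delta_f$ becomes $2\Delta_f$ in the proof of Lemma 4, and $3b$ becomes $2b$ in its conclusion. Since $V_\theta$ is the optimal value of this target, $V_\theta\ge V_{\theta^*}-2b-\xi$. With Lemma 3(a),

$$V^{\pi_\theta}\ge V^*-6b-2\xi=V^*-\epsilon.\qquad∎$$
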